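\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\LDn}{\widehat{\mathrm{LD}}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}

\begin{document}

\title{\bf Root-$n$ limit laws for the deepest point and the level sets of the lens depth in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The empirical lens depth counts the pairs of observations whose lens covers a given point. For functional data it is a discontinuous, non-concave function on an infinite dimensional space. We prove that, in a separable Hilbert space, its maximizer is $\sqrt n$-consistent and asymptotically normal in norm, and that its highest level sets are asymptotically ellipsoids. We also find the limit law of $\sqrt n$ times the Hausdorff distance between the whole empirical and population level sets. We assume no Vapnik--Chervonenkis, entropy or compactness condition, and no rate of decay of the covariance eigenvalues. In particular, the results hold for every infinite dimensional Gaussian law. They rest on a local expansion with remainder $o_P(1/n)$, which is critical: it is true for each such law, but it is not uniform over Gaussian laws of a given trace.
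\end{abstract}

\section{Introduction}

A depth function summarizes a distribution by a centre, its deepest point, and by nested central regions, its level sets \cite{tukey,liu90,lps}. To use these objects for inference one needs their sampling distributions. In $\R^d$ these are classical for several depths. In infinite dimension, depths that count random sets may degenerate or fail to be consistent \cite{kz}. The available theory mostly concerns depths with additional structure, such as the spatial depth, whose median solves a convex problem \cite{cc}, or the $h$-depth, which is a kernel mean embedding \cite{wn}.

The lens depth of Liu and Modarres \cite{lm} only requires comparisons of distances. For this reason it was proposed for functional and other non-Euclidean data in \cite{cfm,cfgm,gnf}. Let $H$ be a separable real Hilbert space with norm $|\cdot|$, and let $X,X_1,X_2,\dots$ be iid in $H$ with law $P$. The lens of $y,z\in H$ is $A(y,z)=B(y,|y-z|)\cap B(z,|y-z|)$, where the balls are closed. The population and empirical depths are
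\[
\LD(x)=\Prob\big(x\in A(X_1,X_2)\big),\qquad
\LDn(x)=\binom n2^{-1}\sum_{i<j}\I\{x\in A(X_i,X_j)\}.
\]

Our starting point is the work of Cholaquidis, Fraiman and Moreno \cite{cfm}. They establish Hausdorff consistency of the level sets and of their boundaries, after intersecting them with a compact set. They also give a limit law for $\LDn$ on compact manifolds that satisfy a Vapnik--Chervonenkis (VC) condition. For functional data both restrictions are serious. A level set with an interior point is not compact, and the VC condition fails, since the pairs $(e_i,0)$ are shattered when the $e_i$ are orthonormal. Their hypotheses also exclude the maximal level, which is the one that defines the lens median.

Geenens, Nieto-Reyes and Francisci \cite{gnf} note that $\LDn(x)$ is asymptotically normal for fixed $x$, and mention confidence regions for the deepest element as a possible use. Consistency of deepest points of related depths is studied in \cite{fgm,dl}. Asymptotic normality of the lens median in $\R^d$ is stated in \cite{lm}. The general theory of maximizers of discontinuous $U$-processes is due to Sherman \cite{sherman} and to Arcones, Chen and Gin\'e \cite{acg}, and is finite dimensional. Its extension by Fan, Han, Li and Zhou \cite{fhlz} requires a VC dimension much smaller than $n$. We know of no earlier rate or limit law for the lens median in infinite dimension.

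There is a real reason to doubt that the finite dimensional theory survives. The $n-1$ spheres centred at $X_i$ across which $\LDn$ jumps have radii about $1/n$ apart. If the observations have nearly orthogonal components, a displacement of $x$ of norm $n^{-1/2}$ can change each of the $n$ distances $|x-X_i|$ separately by about $1/n$. The point $x$ can then collect a number of extra lenses proportional to $n$. This raises $\LDn$ by an amount of order $1/n$, which is also the order of the signal that locates the maximum.

We show that this overfitting does occur along a sequence of Gaussian laws of fixed trace, but that it is negligible for every fixed law with four moments and eight smooth directions. No logarithmic factor can be lost in such a proof. Our argument replaces the random step function attached to each observation by a Lipschitz envelope of small slope. It then shows that the remainders keep uniformly bounded exponential moments after conditioning on everything except the smooth directions. A single net with $e^{o(n)}$ points completes the proof.

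Section \ref{prelim} contains the hypotheses and the results that we quote. The local expansion is stated in Section \ref{expansion}, and the limit law of the median in Section \ref{asymptotic}. Level sets are treated in Section \ref{levsec}. In Section \ref{gauss} all the hypotheses are verified for Gaussian laws. The Appendix contains the proofs.

\section{Preliminaries}\label{prelim}

We write $d(x,A)$ for the distance from a point to a set, $\partial A$ for the boundary, $d_H$ for the Hausdorff distance and $P_n$ for the empirical measure. Put
\[
f_x(y,z)=\I\{x\in A(y,z)\},\qquad h_x(y)=\E f_x(y,X).
\]
The symbol $\nabla$ denotes the Fr\'echet derivative in $x$. For a kernel $k$ let $k^*(y,z)=k(z,y)$, $U_nk=\frac1{n(n-1)}\sum_{i\ne j}k(X_i,X_j)$ and
\[
\pi k(y,z)=k(y,z)-\E k(y,X)-\E k(X,z)+\E k(X_1,X_2).
\]
Constants $C$ may depend on $P$, but not on $n$. Convergence in probability and in law ($\rightsquigarrow$) is understood as in \cite{vw}.

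The standing hypothesis is that $X$ is smooth in a few directions.

\begin{itemize}
\item[(H1)] $X=W+G$, where $\E|W|^4<\infty$ and $G$ lies in a subspace $F$ of finite dimension $m\ge8$. Given $W=w$, the vector $G$ has a density $p_w$ on $F$, and $\sup_{w,g}(1+|g|)^N|\partial^\alpha p_w(g)|<\infty$ for all $N$ and all multi-indices $\alpha$.
\end{itemize}

The orthogonal projection on $F$ is denoted by $\Pi$. Nothing but a fourth moment is required of $W$. For example, (H1) holds for any signal with four moments plus an independent Gaussian noise of rank at least $8$. It is preserved by translations and dilations. We have not tried to optimize the numbers $4$ and $8$.

In the next three known results, $Y_i,Z_j$ have law $P$, $\epsilon_i,\epsilon'_j$ are random signs, and all of them are independent. The constants are universal. See \cite[Chapter 3]{dg}, \cite[Theorems 4.12 and 3.18]{lt} and \cite[Chapter 2]{tal}.

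\begin{theorem}[Decoupling and symmetrization]\label{dec}
For a uniformly bounded, measurably parametrized class of kernels,
\[
\E\sup_k n^2|U_n\pi k|\le C\,\E\sup_k\Big|\sum_{i,j\le n}\epsilon_i\epsilon'_jk(Y_i,Z_j)\Big|.
\]
If the kernels are symmetric, then also
\[
\E\sup_k n^2|U_nk-\E U_nk|\le C\,\E\sup_k\Big|\sum_{i,j\le n}\epsilon_ik(Y_i,Z_j)\Big|.
\]
\end{theorem}

\begin{theorem}[Ledoux and Talagrand]\label{contr}
Let $T\subset\R^n$ be bounded and let $\varphi_i:\R\to\R$ be $a$-Lipschitz with $\varphi_i(0)=0$. Then $\E\sup_{t\in T}|\sum_i\epsilon_i\varphi_i(t_i)|\le2a\,\E\sup_{t\in T}|\sum_i\epsilon_it_i|$.
\end{theorem}

\begin{theorem}[Sudakov; Talagrand]\label{mm}
Let $T\subset\R^n$ be bounded and let $\mathcal W(T)=\E\sup_{t\in T}\ip{\gamma}{t}$, where $\gamma$ is standard Gaussian. Then $T$ has an $r$-net with at most $\exp(C\mathcal W(T)^2/r^2)$ points. Moreover, there are sets $T_l\subset T$ with at most $2^{2^l}$ points such that $\sup_{t\in T}\sum_{l\ge0}2^{l/2}d(t,T_l)\le C\mathcal W(T)$.
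\end{theorem}

\section{Local expansion of $\LDn$}\label{expansion}

Integrating out one observation makes the lens indicator smooth.

\begin{lemma}\label{smooth}
Assume (H1) and put $\Lambda_x(y)=(1+|y|)^2(1+|\Pi(y-x)|^{-1})$. The family $\{\Lambda_x(X)^2:x\in H\}$ is uniformly integrable, and the following hold.
\begin{itemize}
\item[(a)] The variable $|y-X|^2$ has a density bounded by a constant $L$ that does not depend on $y$.
\item[(b)] For all $x,y\in H$ and $\alpha,\alpha'>0$, the event
\[
\big||y-X|^2-|y-x|^2\big|\le\alpha,\qquad \big||y-X|^2-|x-X|^2\big|\le\alpha'(1+|X|)
\]
has probability at most $C\alpha\alpha'\Lambda_x(y)/(1+|y|)$.
\item[(c)] The map $x\mapsto h_x(y)$ is $C^2$ on $\{\Pi x\ne\Pi y\}$, and its Hessian is a multiple of the identity plus a compact operator. For $x$ in a bounded set and $j=1,2$, we have $\|\nabla^jh_x(y)\|\le C\Lambda_x(y)^j$. The function $\LD$ is $C^2$ on $H$, with $\nabla^j\LD(x)=\E\nabla^jh_x(X)$.
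\end{itemize}
\end{lemma}

Fix $\theta\in H$. By the central limit theorem in Hilbert spaces,
\[
\Delta_n:=\frac2{\sqrt n}\sum_{i=1}^n\big(\nabla h_\theta(X_i)-\nabla\LD(\theta)\big)\rightsquigarrow\Delta,
\]
where $\Delta$ is centred Gaussian with covariance $4\,\mathrm{Cov}(\nabla h_\theta(X))$. The following theorem is the core of the paper.

\begin{theorem}\label{main}
Assume (H1). For every $\theta\in H$ and every sequence $\delta_n\to0$,
\begin{equation}\label{exp}
\sup_{|x|\le\delta_n}\frac{\big|(\LDn-\LD)(\theta+x)-(\LDn-\LD)(\theta)-n^{-1/2}\ip{\Delta_n}{x}\big|}{n^{-1}+|x|^2}
\end{equation}
tends to $0$ in probability.
\end{theorem}

The speed of this convergence cannot be bounded in terms of the constants in (H1), as the next result shows.

\begin{proposition}\label{sharp}
Let $\dim H=\infty$, and draw the sample of size $n$ from the centred Gaussian law whose covariance has eight eigenvalues equal to $1$, $N_n$ eigenvalues equal to $1/N_n$, and the others equal to $0$. Take $\theta=0$ and $\delta_n=n^{-1/2}$. If $N_n\to\infty$ fast enough, then \eqref{exp} exceeds a positive constant with probability tending to one.
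\end{proposition}

\section{Asymptotic distribution}\label{asymptotic}

Since $\LDn$ takes finitely many values, it attains its maximum $\hat\lambda_n$. Its maximizers over the whole of $H$ are the empirical lens medians. We require the population maximum to be non-degenerate.

\begin{itemize}
\item[(H2)] There are $\theta\in H$ and $c>0$ such that $\LD(x)\le\LD(\theta)-c\min\{1,|x-\theta|^2\}$ for all $x$.
\end{itemize}

Under (H1) and (H2), $\nabla\LD(\theta)=0$ and the operator $V=-\nabla^2\LD(\theta)$ has a bounded inverse.

\begin{theorem}[Limit law of the lens median]\label{median}
Assume (H1) and (H2). Uniformly over all maximizers $\hat\theta_n$ of $\LDn$,
\[
\Big|\sqrt n(\hat\theta_n-\theta)-\frac2{\sqrt n}\sum_{i=1}^nV^{-1}\nabla h_\theta(X_i)\Big|\to0\quad\text{in probability.}
\]
In particular, $\sqrt n(\hat\theta_n-\theta)\rightsquigarrow V^{-1}\Delta$ in the norm topology of $H$.
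\end{theorem}

To localize the maximizers, and to treat the lower levels, we also need the first order behaviour of $\D_n=\sqrt n(\LDn-\LD)$. This is less delicate than Theorem \ref{main}, and follows by chaining.

\begin{theorem}\label{process}
Assume (H1) and let $B$ be any ball. Then $\D_n\rightsquigarrow\D$ in $\ell^\infty(B)$, where $\D$ is a tight centred Gaussian process with covariance $4\,\mathrm{Cov}(h_x(X),h_{x'}(X))$. The processes $\D_n$ are asymptotically uniformly equicontinuous on $B$ for the norm. Moreover, $\sup_H|\LDn-\LD|\to0$ in probability.
\end{theorem}

\section{Level set estimation}\label{levsec}

Write $\mathcal L(\lambda)=\{\LD\ge\lambda\}$ and $\widehat{\mathcal L}_n(\lambda)=\{\LDn\ge\lambda\}$. We begin with the levels next to the maximum.

\begin{theorem}\label{top}
Assume (H1) and (H2). For every $t\ge0$,
\[
d_H\Big(\sqrt n\big(\widehat{\mathcal L}_n(\hat\lambda_n-t/n)-\theta\big),\ V^{-1}\Delta_n+\{u:\ip{Vu}{u}\le2t\}\Big)\to0
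\]
in probability. Moreover, $n(\hat\lambda_n-\LDn(\theta))\rightsquigarrow\frac12\ip{V^{-1}\Delta}{\Delta}$.
\end{theorem}

Thus the highest level sets are confidence regions for the median. If $\Delta$ is not identically zero and $t$ is the $(1-\alpha)$-quantile of $\frac12\ip{V^{-1}\Delta}{\Delta}$, then $\widehat{\mathcal L}_n(\hat\lambda_n-t/n)$ covers $\theta$ with probability tending to $1-\alpha$. This quantile depends on $P$.

For a fixed level we use the usual regularity condition.

\begin{itemize}
\item[(H3)] $0<\lambda<\sup\LD$, and there is $c>0$ such that $|\nabla\LD|\ge c$ on $\{|\LD-\lambda|\le c\}$.
\end{itemize}

\begin{theorem}\label{levels}
Assume (H1) and (H3). Then $\sqrt n\,d_H(\widehat{\mathcal L}_n(\lambda),\mathcal L(\lambda))$ and $\sqrt n\,d_H(\partial\widehat{\mathcal L}_n(\lambda),\partial\mathcal L(\lambda))$ both converge in law to
\[
\sup_{x:\,\LD(x)=\lambda}\frac{|\D(x)|}{|\nabla\LD(x)|}.
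\]
\end{theorem}

The sets are not intersected with a compact set. The passage from a process to its level sets follows the finite dimensional pattern of Molchanov \cite{molch}; see also \cite{cgw}. As a consequence we get a rate for the diameter, which is the measure of central dispersion used in \cite{cfm}.

\begin{corollary}
Under (H1) and (H3), $\operatorname{diam}\widehat{\mathcal L}_n(\lambda)-\operatorname{diam}\mathcal L(\lambda)=O_P(n^{-1/2})$.
\end{corollary}

\section{An application to Gaussian processes}\label{gauss}

\begin{theorem}\label{gaussian}
Let $P$ be any Gaussian law on $H$, with mean $\theta$ and covariance of rank at least $8$, possibly infinite. Then (H1) holds, (H2) holds at $\theta$, and (H3) holds for every $\lambda\in(0,\LD(\theta))$. Moreover, $\Delta$ is not identically zero.
\end{theorem}

So for Gaussian processes Theorems \ref{main}--\ref{levels} need no further assumption, and $n^{-1/2}$ is the exact rate of the lens median. This covers Brownian motion and all fractional Brownian motions in $L^2[0,1]$. It also covers processes whose eigenvalues are summable as slowly as one wishes.

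\section*{Appendix}

\textit{Proof of Lemma \ref{smooth}}

Let $\varphi$ range over a bounded subset of the Schwartz space of $F$, let $c\in F$, and put
\[
\Gamma(s,v,t)=\int_F\varphi(g)\,\I\{|g-c|^2\ge s\}\,\I\{\ip gv\ge t\}\,dg.
\]
We claim that $\Gamma$ is $C^2$ on $\{v\neq0\}$, and that a derivative of order $i$ in $s$ and order $j$ in $(v,t)$, with $i+j\le2$, is bounded by
\begin{equation}\label{gam}
C\big[(1+|c|)(1+|v|^{-1})\big]^j.
\end{equation}
Replace the indicators by $\chi(q_1)$ and $\chi(q_2)$, where $q_1=|g-c|^2-s$, $q_2=\ip gv-t$, and $0\le\chi\le1$ is a smooth approximation of $\I_{[0,\infty)}$. A derivative with $i+j\le3$ is then $\pm\int\psi\,\chi^{(i)}(q_1)\chi^{(j)}(q_2)\,dg$, where $\psi$ is $\varphi$ times a monomial. Let $u$ be the projection of $g-c$ on $v^\perp$, and consider the vector fields
\[
J_1=\frac{u}{2|u|^2},\qquad J_2=\frac{v-2\ip{g-c}{v}J_1}{|v|^2}.
\]
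The derivative of $q_k$ along $J_l$ is $1$ if $k=l$ and $0$ otherwise. We can therefore remove all derivatives from $\chi$ by integrating by parts $i$ times along $J_1$ and $j$ times along $J_2$.

Each integration by parts costs at most a factor $C(1+|u|^{-1})^2$. Each one along $J_2$ costs a further factor $(1+|c|+|g|)/|v|$. Since $u$ has $m-1\ge7$ dimensions, $|u|^{-6}$ is locally integrable, and the boundary terms on $\{|u|=\rho\}$ are $O(\rho^{m-7})$. The rapid decay of $\varphi$ now gives \eqref{gam} for $i+j\le3$, uniformly in $\chi$. The claim follows from the Arzel\`a--Ascoli theorem.

With $\varphi=p_w$ and $c=\Pi(y-w)$, we have $\E[f_x(y,X)\mid W=w]=\Gamma(s,v,t)$, where
\begin{gather*}
s=|y-x|^2-|y-w|^2+|c|^2,\qquad v=2\Pi(x-y),\\
t=|w-x|^2-|w-y|^2.
\end{gather*}
The bound on $\partial_s\Gamma$, with $t\to-\infty$, gives (a).

For (b), apply the bound on $\partial_s\partial_t\Gamma$ to $\varphi=(1+|g|^2)^2p_w$. Given $W=w$, the part of the event on which $l-1\le|G|<l$ has probability at most
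\[
Cl^{-4}(1+|c|)(1+|v|^{-1})\,\alpha\,\alpha'(1+|w|)\,l.
\]
Sum over $l\ge1$ and integrate in $w$.

For $0<r\le1$, (H1) gives $\E[\Lambda_x(X)^2;|\Pi(X-x)|\le r]\le Cr^{m-2}$. Off this event, $\Lambda_x(X)^2\le4r^{-2}(1+|X|)^4$. This proves uniform integrability.

By the chain rule, the $j$th derivative in $x$ of $\Gamma(s,v,t)$ has norm at most $C[(1+|w|)^2\Lambda_x(y)]^j$ for bounded $x$. The second derivative is $2(\partial_s\Gamma+\partial_t\Gamma)I$ plus an operator of finite rank. Integrating in $w$ proves the statements on $h_x(y)$. Finally, a fixed segment almost surely avoids $\{x:\Pi x=\Pi X\}$. So we may integrate $\nabla h_x(X)$ and $\nabla^2h_x(X)$ along it and take expectations. The maps $x\mapsto\E\nabla^jh_x(X)$ are continuous by uniform integrability, so they are the derivatives of $\LD$.
\QEDB

\

The remaining proofs use the notation
\begin{gather*}
R(y,z)=|y-z|^2-|y|^2=|z|^2-2\ip yz,\qquad \xi_x(y)=|x|^2-2\ip xy,\\
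a_x(y,z)=\I\{R(y,z)\ge\xi_x(y)\}.
\end{gather*}
Then $f_x=a_xa_x^*$, and $R(y,X)$ has a density bounded by $L$.

Let $\Pi_k$ be the projection on the first $k$ vectors of an orthonormal basis, and put $\zeta_0(y)=6(1+|y|)$. For every $\varepsilon>0$ there are a function $0<\zeta\le\zeta_0$ with $\|\zeta\|_{L^2(P)}\le\varepsilon$, and a map $u\mapsto u^\bullet$ from the unit ball to a finite subset of it, such that
\begin{equation}\label{br}
|\xi_{\delta u}(y)-\xi_{\delta u^\bullet}(y)|\le\delta\zeta(y)\qquad(y\in H,\ |u|\le1,\ 0<\delta\le1).
\end{equation}
Indeed, approximate $|u|^2$ and $\Pi_ku$ within $r$, and take $\zeta(y)=r+2r|y|+4|y-\Pi_ky|$ with $r$ small and $k$ large.

\

\textit{Proof of Theorem \ref{main}}

We may assume $\theta=0$. Hoeffding's decomposition reads
\[
\LDn(x)-\LD(x)=2(P_n-P)h_x+U_n\pi f_x.
\]
We also have $f_x-f_0=\kappa_x+\kappa_x^*+c_x$, where
\[
\kappa_x=(a_x-a_0)a_0^*,\qquad c_x=(a_x-a_0)(a_x-a_0)^*.
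\]
Step 1 treats $h_x$ and Step 2 treats $c_x$. The main work, in Steps 3--7, concerns $\kappa_x$.

\textit{Step 1: the linear term.} Let $\rho_\delta(y)$ be the supremum over $0<|x|\le\delta$ of
\[
|x|^{-2}\big|h_x(y)-h_0(y)-\ip{\nabla h_0(y)}{x}-\tfrac12\ip{\nabla^2h_0(y)x}{x}\big|.
\]
By Lemma \ref{smooth}(c), $\rho_\delta(X)\to0$ almost surely as $\delta\to0$. Also $\rho_1\le C\Lambda_0^2$. For $|x|\le|\Pi y|/2$ this follows from Taylor's formula. Otherwise $\Lambda_0(y)|x|\ge1/2$, and each term can be bounded separately. Hence $\E\rho_{\delta_n}(X)\to0$.

The Hessians $\nabla^2h_0(X_i)$ are integrable and lie in a separable space of operators. So $(P_n-P)\nabla^2h_0\to0$ in operator norm. Therefore, uniformly in $|x|\le\delta_n$,
\[
2(P_n-P)(h_x-h_0)=n^{-1/2}\ip{\Delta_n}{x}+o_P(1)|x|^2.
\]

\textit{Step 2: the rim of the lens.} Fix $\varepsilon>0$ and use \eqref{br}. Let $\delta=2^{-l}\in[n^{-1/2},1]$, $x=\delta u$ and $x'=\delta u^\bullet$. Put
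\[
k_\zeta(y,z)=\I\big\{|R(y,z)-\xi_{x'}(y)|\le\delta\zeta(y),\ |R(z,y)-\xi_{x'}(z)|\le\delta\zeta_0(z)\big\}
\]
and $k=k_\zeta+k_\zeta^*$. Then $|c_x-c_{x'}|\le k\le2k_{\zeta_0}$ and $|c_{x'}|\le k_{\zeta_0}$. Lemma \ref{smooth}(b) gives
\[
\E k(X_1,X_2)\le C\varepsilon\delta^2,\qquad \E k_{\zeta_0}(y,X)\le C\delta^2\Lambda_{x'}(y).
\]
With $\bar k(y)=\E k(y,X)$, we have
\[
|U_n\pi c_x|\le|U_n\pi c_{x'}|+U_nk+2P_n\bar k+P\bar k.
\]
By Hoeffding's variance formula, each of $U_n\pi c_{x'}$, $U_nk$ and $P_n\bar k$ has variance at most $C(\delta^4/n+\delta^2/n^2)\le C\delta^4/n$. There are $O(\log n)$ pairs $(\delta,u^\bullet)$. By Chebyshev's inequality, with probability tending to one, $\sup_{|x|\le\delta}|U_n\pi c_x|\le C\varepsilon\delta^2$ for all these $\delta$. Thus $U_n\pi c_x=o_P(1)(n^{-1}+|x|^2)$ uniformly in $|x|\le1$.

\textit{Step 3: reduction to step functions.} For a function $S$ on the unit ball, let $\|S\|_*=\sup_{|x|\le1}|S(x)|/(n+n^2|x|^2)$. Note that
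\begin{equation}\label{peel}
\|S\|_*\le\sum_{M=1,2,4,\dots}\frac4{nM^2}\ \sup_{|x|\le\min\{1,M/\sqrt n\}}|S(x)|.
\end{equation}
By Theorem \ref{dec}, it remains to show that $\E\|S\|_*\to0$ for $S(x)=\sum_{i,j}\epsilon_i\epsilon_j'\kappa_x(Y_i,Z_j)$.

Each index $j$ contributes at most $1$ to $\|S\|_*$. The expected number of $j$ with $|\Pi Z_j|<n^{-1/4}$ is $O(n^{1-m/4})$, so we may delete these indices. Then
\[
S(x)=\sum_i\epsilon_i\big[\Phi_{Y_i}(\xi_x(Y_i))-\Phi_{Y_i}(0)\big],
\]
where
\[
\Phi_y(s)=\sum_j\epsilon'_j\,\I\{|\Pi Z_j|\ge n^{-1/4}\}\,a_0(Z_j,y)\,\I\{R(y,Z_j)\ge s\}.
\]
We measure the failure of $\Phi_y$ to be $an$-Lipschitz at $s$ by
\[
\omega_a(y,s)=\sup_{s'\in\R}\big\{|\Phi_y(s')-\Phi_y(s)|-an|s'-s|\big\}\in[0,n].
\]

\textit{Step 4: one step function.} Given $a>0$, let $\tau>0$ solve $L(\cosh\tau-1)=a\tau/4$, and put $\beta=\tau/4$. Then $\beta\to\infty$ as $a\to\infty$. Given the $Z_j$, the increments of $\Phi_y$ on either side of $s$ are partial sums of random signs. L\'evy's inequality and Lemma \ref{smooth}(a) give
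\begin{align*}
\Prob\Big(\sup_{|s'-s|\le d}|\Phi_y(s')-\Phi_y(s)|>t\Big)&\le8e^{-\tau t}\big(1+Ld(\cosh\tau-1)\big)^n\\
&\le8e^{-\tau t+nda\tau/4}.
\end{align*}
If $\omega_{a/2}(y,s)>t$, then for some integer $l\ge1$ this event occurs with $d=2lt/(an)$ and with $lt$ in place of $t$. Summing over $l$, and using that a probability is at most $1$, we get
\begin{equation}\label{ann}
\Prob(\omega_{a/2}(y,s)>t)\le9e^{-2\beta t},\qquad \E e^{\beta\omega_{a/2}(y,s)}\le10.
\end{equation}

Suppose that $\sup_s\omega_{a/2}(y,s)>t+1$, and let $R(y,Z_j)$ be the first jump in an interval that witnesses this. After deleting the $j$th summand of $\Phi_y$, we have $\omega_{a/2}(y,R(y,Z_j))>t$. The bound \eqref{ann} also holds with one summand deleted. Conditioning on $Z_j$ and summing over $j$, we see that this event has probability at most $9ne^{-2\beta t}$. So, with $T_a=1+2\beta^{-1}\log n$, the event
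\[
\mathcal E_a=\big\{\omega_{a/2}(Y_i,s)\le T_a\text{ for all }i\le n,\ s\in\R\big\}
\]
has probability at least $1-9n^{-2}$.

Define $\tilde\omega_a$ like $\omega_a$, but restrict the supremum to $|s'-s|\le d_n:=2T_a/(an)$, and truncate the result at $T_a$. On $\mathcal E_a$ the omitted values of $s'$ give negative terms, so $\tilde\omega_a(Y_i,\cdot)=\omega_a(Y_i,\cdot)$ for all $i$.

\textit{Step 5: conditional exponential moments.} The functions $\Phi_{Y_i}$ are dependent, because they share the $Z_j$. We now show that \eqref{ann} survives conditioning. Put $b_a=\beta/20$. For $w\in H$, $t\in\R$, and $v\in F$ with $|v|\le n^{-1/4}$, let
\[
Q(w,t,v)=\int_F\exp\big\{b_a\,\tilde\omega_a(w+g,\,t+\ip vg)\big\}\,p_w(g)\,dg.
\]
This is a function of the independent pairs $(Z_j,\epsilon_j')$, and $\E Q\le10$. The exponential is at most $e^{b_a}n^{1/10}$. The $j$th pair affects it only if $|\Pi Z_j|\ge n^{-1/4}$ and
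\[
|R(w+g,Z_j)-t-\ip vg|\le d_n.
\]
The expression inside the absolute value is affine in $g$, and its gradient has norm $|2\Pi Z_j+v|\ge n^{-1/4}$. So $g$ is confined to a slab of $p_w$-measure at most $Cd_nn^{1/4}$.

Changing one pair therefore changes $Q$ by at most $C_an^{-13/20}\log n$. The squares of these bounds add up to $C_a^2n^{-3/10}\log^2n$. McDiarmid's inequality gives $\Prob(Q>11)\le\exp(-n^{1/4})$ for large $n$, uniformly in $(w,t,v)$.

Identify $F$ with $\R^m$ and consider the grid
\[
\mathcal G(w)=\big\{(t,v)\in n^{-2}\mathbb Z^{1+m}:|t|\le1+|w|,\ |v|\le n^{-1/4}\big\},
\]
which has at most $C(1+|w|)n^{2+2m}$ points. Write $Y_i=W_i+G_i$ as in (H1), and let $\mathcal F$ be the $\sigma$-field generated by all the $W_i$, $Z_j$ and $\epsilon_j'$. The event
\[
\mathcal E_a'=\big\{Q(W_i,t,v)\le11\text{ for all }i\le n,\ (t,v)\in\mathcal G(W_i)\big\}
\]
belongs to $\mathcal F$, and has probability $1-O(n^{-2})$.

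Call $\sigma=(t_i+\ip v{G_i})_{i\le n}$ a \textit{grid vector} if the $(t_i,v)\in\mathcal G(W_i)$ are $\mathcal F$-measurable. For a grid vector, the variables $\tilde\omega_a(Y_i,\sigma_i)$ are independent given $\mathcal F$, and
\begin{equation}\label{que}
\E\big[e^{b_a\tilde\omega_a(Y_i,\sigma_i)}\mid\mathcal F\big]\le11\quad\text{on }\mathcal E_a'.
\end{equation}

\textit{Step 6: a net with $e^{o(n)}$ points.} Fix $r>0$. Let $N(r)$ be the least size of a Euclidean $r$-net of $\{(\ip u{W_i})_{i\le n}:|u|\le1\}$. Split $W_i$ into $\Pi_kW_i$ and $W_i-\Pi_kW_i$. Use the volume bound for the first part and Theorem \ref{mm} for the second. This gives
\[
\log N(r)\le k\log\Big(1+\frac Cr\Big(\sum_i|W_i|^2\Big)^{1/2}\Big)+\frac C{r^2}\sum_i|W_i-\Pi_kW_i|^2.
\]
Letting $n\to\infty$ and then $k\to\infty$, we find $\E\log N(r)=o(n)$.

Let $1\le M\le2\log n$ and $x=Mu/\sqrt n$ with $|u|\le1$. In
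\[
\xi_x(Y_i)=|x|^2-2Mn^{-1/2}\ip u{W_i}+\ip{-2\Pi x}{G_i},
\]
replace $(\ip u{W_i})_i$ by a nearest point of the net. Then round the first two terms, and the coordinates of $-2\Pi x$, to multiples of $n^{-2}$. For large $n$ the result is a grid vector $\sigma$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{net}
\sum_i|\xi_x(Y_i)-\sigma_i|\le\mathrm{err}_M:=2rM+Cn^{-2}\sum_i(1+|G_i|).
\end{equation}
Let $\mathcal N_M$ consist of the vectors so obtained and of $0$. Rounding multiplies the number of points by at most a fixed power of $n$. Hence $\log(2|\mathcal N_M|)\le n\vartheta_n$, where $\vartheta_n$ is $\mathcal F$-measurable, does not depend on $M$, and satisfies $\E\vartheta_n\to0$.

\textit{Step 7: the Lipschitz envelope.} Fix $0<\eta<1<K$. We use the classical regularization by infimal convolution,
\[
\bar\Phi_y(s)=\inf_{s'}\{\Phi_y(s')+\eta n|s'-s|\},\qquad e_y=\Phi_y-\bar\Phi_y.
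\]
The function $\bar\Phi_y$ is $\eta n$-Lipschitz, and
\begin{equation}\label{res}
0\le e_y(s)\le\omega_\eta(y,s),\qquad |e_y(s')-e_y(s)|\le2Kn|s'-s|+\omega_K(y,s).
\end{equation}
Write $S=S_1+S_2$, where $\Phi$ is replaced by $\bar\Phi$ in $S_1$ and by $e$ in $S_2$. Theorem \ref{contr}, applied to the signs $\epsilon_i$, gives for $\delta\le1$
\[
\E\sup_{|x|\le\delta}|S_1(x)|\le2\eta n\,\E\sup_{|x|\le\delta}\Big|\sum_i\epsilon_i\xi_x(Y_i)\Big|\le C\eta n^{3/2}\delta.
\]
By \eqref{peel}, $\E\|S_1\|_*\le C\eta$.

We always have $\|S_2\|_*\le n$. So we may work on $\mathcal E_\eta\cap\mathcal E_K\cap\mathcal E'_\eta\cap\mathcal E'_K$, whose complement has probability $O(n^{-2})$. On this event $|S_2|\le nT_\eta$, and the points with $|x|\ge n^{-1/2}\log n$ contribute $O(1/\log n)$ to $\|S_2\|_*$.

Now let $M\le2\log n$ and put $\tilde e_i(s)=\min\{e_{Y_i}(s),\tilde\omega_\eta(Y_i,s)\}$. On the same event, \eqref{net} and \eqref{res} bound $\sup_{|x|\le M/\sqrt n}|S_2(x)|$ by
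\[
2\max_{\sigma\in\mathcal N_M}\Big|\sum_i\epsilon_i\tilde e_i(\sigma_i)\Big|+\max_{\sigma\in\mathcal N_M}\sum_i\tilde\omega_K(Y_i,\sigma_i)+2Kn\,\mathrm{err}_M.
\]
We take the expectation of this bound given $\mathcal F$, on $\mathcal E'_\eta\cap\mathcal E'_K$. By \eqref{que}, the summands in the first term are independent, symmetric and uniformly subexponential. By Bernstein's inequality, this term has conditional mean at most $C_\eta n(\sqrt{\vartheta_n}+\vartheta_n)$. By \eqref{que} and Jensen's inequality, the second term has conditional mean at most
\[
b_K^{-1}\log\big(|\mathcal N_M|\,11^n\big)\le n(\vartheta_n+3)/b_K.
\]
Summing over $M$ as in \eqref{peel}, we conclude that
\[
\limsup_n\E\|S\|_*\le C\big(\eta+b_K^{-1}+Kr\big),
\]
where $C$ does not depend on $\eta$, $K$ or $r$. Let $r\to0$, then $K\to\infty$ and $\eta\to0$.
\QEDB

\

\textit{Proof of Proposition \ref{sharp}}

Write $X_i=G_i+W_i$, with $G_i$ standard Gaussian in $\R^8$ and $W_i$ orthogonal to that space. Let $k=\lfloor n/2\rfloor$ and $s_0=k/n^2$. For each set $J$ of $k$ indices, let $x_J$ be the positive multiple of $\sum_{i\in J}W_i$ with $|x_J|^2=s_0$. By rotation invariance, $\LD(\pm x_J)$ does not depend on $J$. If \eqref{exp} is at most $\varepsilon$, it follows that the numbers
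\[
B(J)=\binom n2\big(\LDn(x_J)+\LDn(-x_J)\big)
\]
differ from each other by at most $4\varepsilon n$.

For fixed $n$, the Gram matrix of the $W_i$ tends to the identity in probability as $N_n\to\infty$. Hence, for $i\ne j$,
\[
R(X_i,X_j)\to R_{ij}:=1+|G_j|^2-2\ip{G_i}{G_j},\qquad \xi_{\pm x_J}(X_i)\to s_0\mp\tfrac2n\I_J(i).
\]
The $R_{ij}$ have no atoms. So if $N_n$ grows fast enough, then with probability tending to one all the $B(J)$ can be computed from these limits.

Among the $j\neq i$ with $R_{ji}>3/n$, let $n_i^-$ count those with $R_{ij}\in[s_0-2/n,s_0)$, and let $n_i^+$ count those with $R_{ij}\in[s_0,s_0+2/n)$. Then
\[
B(J)=B_0+\sum_{i\in J}(n_i^--n_i^+)+O(N'),
\]
where $B_0$ does not depend on $J$, and $N'$ is the number of pairs with $|R_{ij}|,|R_{ji}|\le3/n$.

Given $G_i$ with $|G_i|>1$, the equation $R_{ij}=0$ places $G_j$ on a sphere centred at $G_i$. On this sphere, $R_{ji}>0$ on the non-empty open part where $|G_j|<|G_i|$, and $R_{ji}=0$ only on a null set. If $|G_i|<1$, the sphere is empty. Two such spheres with different centres meet in a null subset of each.

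Polar coordinates now give $\E N'=o(n)$. They also show that, given $G_1$ and $G_2$, the four counts $n_1^\pm,n_2^\pm$ converge to independent Poisson variables. The limiting means of $n_i^+$ and $n_i^-$ are the same function of $G_i$, which is positive when $|G_i|>1$. By Chebyshev's inequality, the proportion of indices with $n_i^->n_i^+$ tends in probability to some $p\in(0,1/2)$. Exchanging these indices for others changes $B(J)$ by at least $pn-o_P(n)$. So \eqref{exp} is at least $p/4-o_P(1)$.
\QEDB

\

\textit{Proof of Theorem \ref{process}}

We may take $B$ to be the unit ball. The finite dimensional distributions converge by Hoeffding's central limit theorem. Put $\Xi(k)=n^{-3/2}\sum_{i,j}\epsilon_ik(Y_i,Z_j)$. We will find deterministic maps $x\mapsto x^\circ$ and $x\mapsto x^\bullet$ with finite range for which
\[
\limsup_n\E\sup_{x\in B}|\Xi(a_xa_x^*-a_{x^\circ}a_{x^\bullet}^*)|
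\]
is as small as we wish. Partitioning $B$ by the value of $(x^\circ,x^\bullet)$ then gives asymptotic tightness, by Theorem \ref{dec} and \cite[Theorem 1.5.6]{vw}.

\textit{The first factor.} The $\xi_x$ are uniformly bounded linear functionals of $(1,X)\in\R\times H$, whose second moment operator has summable eigenvalues $\mu_j$. So they form a pregaussian class. Let $\xi_{x^\circ}$ be a nearest point to $\xi_x$ in a minimal $\varepsilon$-net of this class in $L^2(P)$, and let $N_\varepsilon$ be the size of the net. Then $\varepsilon^2\log N_\varepsilon\to0$ as $\varepsilon\to0$ \cite[Corollary 3.19]{lt}.

Regard $\xi_x$ as the vector $(\xi_x(Y_i))_i$, and put $\|t\|_n=n^{-1/2}|t|$. Let
\[
T=\{\xi_x-\xi_{x^\circ}:x\in B\},\qquad \rho_n=\sup_{t\in T}\|t\|_n,\qquad \mathcal W_n=\mathcal W(n^{-1/2}T).
\]
The law of large numbers for the second moment operator gives $\limsup_n\E\rho_n\le\varepsilon$. Splitting off its first $k$ eigendirections gives $\E\mathcal W_n\le\varepsilon\sqrt k+5(\sum_{j>k}\mu_j)^{1/2}$. Hence $\sup_n\E\mathcal W_n\to0$ as $\varepsilon\to0$.

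Write $R_{ij}=R(Y_i,Z_j)$ and $R'_{ij}=R(Z_j,Y_i)$. Define a random pseudometric on $\R^n$ by
\[
\Psi(s,t)=n^{-3/2}\sum_j\sup_{\tau\in\R}\Big|\sum_i\epsilon_i\big(\I\{R_{ij}\ge s_i\}-\I\{R_{ij}\ge t_i\}\big)\I\{R'_{ij}\ge\tau\}\Big|.
\]
Then $|\Xi((a_x-a_{x^\circ})a_x^*)|\le\Psi(\xi_x,\xi_{x^\circ})$.

Given $Y_i$, cut the line into $n$ intervals that are equally likely for $R_{ij}$, and apply Bernstein's inequality to unions of consecutive ones. This shows that, with probability $1-O(n^{-2})$, we have $\#\{j:R_{ij}\in I\}\le C(n|I|+\log n)$ for all $i$ and all intervals $I$. Since $\Psi\le\sqrt n$, we may condition on data with this property.

Let $d=\|s-t\|_n+n^{-1}\log n$, and let $n_i$ be the number of $j$ with $R_{ij}$ between $s_i$ and $t_i$. Then $\sum_in_i\le Cn^2d$ and $\sum_in_i^2\le Cn^3d^2$. It follows that, for $u>0$,
\[
\Psi(s,t)\le C\sqrt n\,d,\qquad \Prob_\epsilon\big(\Psi(s,t)>C\sqrt d+Cud\big)\le e^{-u^2}.
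\]
For the second bound, Doob's inequality for each $j$ gives $\E_\epsilon\Psi\le C\sqrt d$. Flipping $\epsilon_i$ changes $\Psi$ by at most $2n^{-3/2}n_i$, so McDiarmid's inequality applies.

Take sets $T_l\subset T$ from Theorem \ref{mm}, for the norm $\|\cdot\|_n$. Let $l_0$ and $l_1$ be the least non-negative integers with $2^{2^{l_0}}\ge N_\varepsilon$ and $2^{l_1}\ge n$. Join $\xi_{x^\circ}$ to $\xi_x$ through the points $\xi_{x^\circ}+t_l$, $l_0\le l\le l_1$, where $t_l\in T_l$ is nearest to $\xi_x-\xi_{x^\circ}$. There are at most $2^{2^{l+2}}$ possible links at stage $l$. The first link has length at most $\rho_n$. The lengths $d_l$ of the next ones satisfy $\sum_l2^{l/2}d_l\le C\mathcal W_n$. The last link has length at most $C\mathcal W_n/\sqrt n$.

Use the deterministic bound for the last link. For the others use the tail bound, with $u$ a multiple of $2^{l/2}$, and a union bound. We obtain
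\[
\E_\epsilon\sup_x\Psi(\xi_x,\xi_{x^\circ})\le C\Big(\sqrt{\rho_n}+\rho_n\sqrt{\log(2N_\varepsilon)}+\sqrt{\mathcal W_n}+\mathcal W_n+\frac{\log^2n}{\sqrt n}\Big).
\]
The expectation of the right side tends to $0$ as $n\to\infty$ and then $\varepsilon\to0$.

\textit{The second factor.} Keep $\varepsilon$ fixed, and take $x^\bullet$ from \eqref{br}, with $\delta=1$ and $\|\zeta\|_{L^2(P)}$ still to be chosen. Then $|\Xi(a_{x^\circ}(a_x-a_{x^\bullet})^*)|$ is at most
\[
n^{-3/2}\sum_j\sup_{|I|\le\zeta(Z_j)}\Big|\sum_i\epsilon_i\,a_{x^\circ}(Y_i,Z_j)\I\{R_{ij}'\in I\}\Big|,
\]
where $I$ ranges over intervals. Fix $x^\circ$ and $Z_j$, and let $q=\min\{1,L\zeta(Z_j)\}$. Cut the line into $\lfloor1/q\rfloor$ cells that are equally likely for $R'_{ij}$. Up to null sets, each $I$ meets at most three cells. By Doob's inequality, the largest partial sum within a cell has fourth moment at most $C(n^2q^2+nq)$. So the supremum over $I$ has mean at most $C(\sqrt n\,q^{1/4}+n^{1/4})$. Adding over $j$ and over the values of $x^\circ$ gives the bound $CN_\varepsilon(\|\zeta\|_{L^2(P)}^{1/4}+n^{-1/4})$. This can be made arbitrarily small, and tightness follows.

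Since the limit is tight and Gaussian, $\D_n$ is asymptotically equicontinuous for its intrinsic semimetric \cite[Example 1.5.10]{vw}. By Lemma \ref{smooth}(a), this semimetric is at most $C|x-x'|^{1/2}$.

Finally, $x\in A(y,z)$ implies $|x|\le3\max\{|y|,|z|\}$. Hence
\begin{equation}\label{tail}
\LD(x)\le2P(|X|>\rho),\qquad\LDn(x)\le2P_n(|X|>\rho)\qquad\text{if }|x|>3\rho.
\end{equation}
Together with the convergence on balls, this gives uniform consistency on $H$.
\QEDB

\

\textit{Proof of Theorems \ref{median} and \ref{top}}

Let $\theta=0$, fix $t\ge0$, and put $\mathcal C_n=\widehat{\mathcal L}_n(\hat\lambda_n-t/n)$. By uniform consistency and (H2), there is a sequence $\delta_n\to0$, with $\sqrt n\delta_n\to\infty$, such that $\mathcal C_n\subset B(0,\delta_n)$ with probability tending to one. Write $u_n=V^{-1}\Delta_n$ and $q(u)=\frac12\ip{Vu}u$. Theorem \ref{main} and Taylor's formula for $\LD$ give
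\[
n\big(\LDn(u/\sqrt n)-\LDn(0)\big)=q(u_n)-q(u-u_n)+o_P(1)(1+|u|^2),
\]
uniformly in $|u|\le\sqrt n\delta_n$.

The left side is at least $-t$ on $\sqrt n\,\mathcal C_n$. Since $q(u)\ge c|u|^2$ and $u_n=O_P(1)$, this set lies in a ball of radius $O_P(1)$. On such a ball the error is $o_P(1)$. Consequently $n(\hat\lambda_n-\LDn(0))=q(u_n)+o_P(1)$, and with probability tending to one
\[
\{u:q(u-u_n)\le t-o_P(1)\}\subset\sqrt n\,\mathcal C_n\subset\{u:q(u-u_n)\le t+o_P(1)\}.
\]
As $\mathcal C_n$ is not empty, Theorem \ref{top} follows. The case $t=0$ is Theorem \ref{median}.
\QEDB

\

\textit{Proof of Theorem \ref{levels}}

Write $\mathcal L$ and $\widehat{\mathcal L}_n$ for the two level sets. By \eqref{tail}, with probability tending to one they lie well inside a fixed ball $B$. On $B$ the gradient $\nabla\LD$ is bounded and Lipschitz. Fix $K$ and let $\mathcal S_n=\{|\LD-\lambda|\le K/\sqrt n\}$. On $\mathcal S_n$ put
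\[
\nu=\frac{\nabla\LD}{|\nabla\LD|},\qquad\alpha_n=\frac{\sqrt n(\LD-\lambda)}{|\nabla\LD|},\qquad\hat\alpha_n=\alpha_n+\frac{\D_n}{|\nabla\LD|}.
\]
By Theorem \ref{process}, uniformly in $x\in\mathcal S_n$ and in bounded $u$,
\[
\sqrt n\big(\LDn(x+u/\sqrt n)-\lambda\big)=|\nabla\LD(x)|\big(\hat\alpha_n(x)+\ip{\nu(x)}u\big)+o_P(1).
\]
The same holds for $\LD$, with $\alpha_n$ in place of $\hat\alpha_n$. Let $s_A(x)=d(x,A^c)-d(x,A)$ be the signed distance. By (H3), these expansions give
\begin{equation}\label{sd}
\sqrt n\,s_{\widehat{\mathcal L}_n}=\hat\alpha_n+o_P(1),\qquad\sqrt n\,s_{\mathcal L}=\alpha_n+o(1),\qquad\text{uniformly on }\mathcal S_n.
\end{equation}
Recall that $d(x,A)=\max\{-s_A(x),0\}$ and $d(x,\partial A)=|s_A(x)|$. Also $d_H(A,A')=\sup_x|d(x,A)-d(x,A')|$, where the supremum may be taken over $H$ or over any set containing $A\triangle A'$.

Suppose that $\sup_B|\D_n|\le K$, which has probability close to one when $K$ is large. Then $\mathcal S_n$ contains $\mathcal L\triangle\widehat{\mathcal L}_n$ and both boundaries. By \eqref{sd}, both normalized Hausdorff distances are at most $\sup_{\mathcal S_n}|\D_n|/|\nabla\LD|+o_P(1)$. Every point of $\mathcal S_n$ is within $O(n^{-1/2})$ of $\{\LD=\lambda\}$, so this bound equals
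\[
\sup_{\{\LD=\lambda\}}|\D_n|/|\nabla\LD|+o_P(1).
\]
For the matching lower bounds, let $\LD(x)=\lambda$. For the boundaries, evaluate \eqref{sd} at $x$. For the sets, evaluate it (on a wider band) at $x-(1+K/c)\nu(x)/\sqrt n$, where $\alpha_n$ and $\hat\alpha_n$ are both negative. The continuous mapping theorem completes the proof. The corollary follows because the diameter is $2$-Lipschitz for $d_H$.
\QEDB

\

\textit{Proof of Theorem \ref{gaussian}}

Let $\theta=0$, and let $(e_k)$ be an orthonormal basis of eigenvectors of the covariance, with eigenvalues $\sigma_k^2$. Hypothesis (H1) holds with $F$ spanned by eight eigenvectors whose eigenvalues are positive.

The vectors $S=(X_1+X_2)/2$ and $D=(X_1-X_2)/2$ are independent, with the same Gaussian law $\mu$, and $A(X_1,X_2)=S+A(D,-D)$. Therefore $\LD(x)=\E\phi_D(x,0)$, where
\[
\phi_D(x,\tau)=\mu\big\{s:|x-s|^2+2|\ip{x-s}D|+\tau\le3|D|^2\big\}.
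\]
The constraint is convex in $(x,s,\tau)$ and $\mu$ is log-concave \cite{borell}, so $\phi_D$ is log-concave. It is also even in $x$. Hence $\phi_D(\cdot,0)$ and $\LD$ are non-increasing along rays from $0$. Note that $0<\phi_D(0,0)<1$ for $D\ne0$. The set where the constraint is an equality lies in two spheres, and so is $\mu$-null.

\textit{Hypothesis (H2).} By monotonicity along rays, it suffices to show that $V=-\nabla^2\LD(0)$ is bounded below by a positive multiple of $I$. The function $\LD$ is invariant under a change of sign of any coordinate, so $V$ is diagonal. Let $v_k$ be its diagonal entries.

Suppose that $\sigma_k>0$. Put $S_k=\ip S{e_k}$ and
\[
\psi(t)=\Prob\big(te_k+S-S_ke_k\in A(D,-D)\big).
\]
Then $\LD(te_k)=\E\psi(t-S_k)$. As above, $\psi$ is even and non-increasing in $|t|$. It vanishes at infinity and has $\E\psi(S_k)>0$. Differentiating the Gaussian density twice gives
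\[
v_k=-4\sigma_k^{-4}\,\mathrm{Cov}\big(\psi(S_k),S_k^2\big)>0.
\]

Next let $\ell(\tau)=\E\phi_D(0,\tau)$. For $D\ne0$, the log-concave function $\phi_D(0,\cdot)$ tends to $1$ at $-\infty$ and is smaller than $1$ at $0$. So $\phi_D(0,\tau)\le\phi_D(0,0)e^{-c_D\tau}$ for $\tau\ge0$, with $c_D>0$. By Fatou's lemma, there is $c>0$ such that $\ell(\tau)\le\ell(0)-c\tau$ for small $\tau>0$.

If $\sigma_k=0$, then $\LD(te_k)=\ell(t^2)$, and so $v_k\ge2c$. If $\dim H=\infty$, then $\LD(te_k)\to\ell(t^2)$ as $k\to\infty$. The expansion $\LD(te_k)=\LD(0)-v_kt^2/2+o(t^2)$ is uniform in $k$, so $\liminf_kv_k\ge2c$. Altogether, $\inf_kv_k>0$.

\textit{Hypothesis (H3).} Put $r_x(D)=\phi_D(x,0)/\phi_D(0,0)\in[0,1]$. Log-concavity gives $\phi_D((1+t)x,0)\le\phi_D(x,0)\,r_x(D)^t$ for $t>0$. By Fatou's lemma,
\begin{equation}\label{rad}
-\ip{\nabla\LD(x)}x\ge\E\Big[\phi_D(0,0)\,r_x(D)\log\frac1{r_x(D)}\Big].
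\end{equation}
If (H3) fails, there are points $x_j$ with $\LD(x_j)\to\lambda$ and $\nabla\LD(x_j)\to0$. They are bounded by \eqref{tail}. Along a subsequence, $x_j\to x$ weakly and $|x_j|^2\to|x|^2+\tau$. Then
\[
r_{x_j}(D)\to r(D):=\phi_D(x,\tau)/\phi_D(0,0),
\]
and $r$ is continuous on $H\setminus\{0\}$. By \eqref{rad}, $r(D)\in\{0,1\}$ almost surely. The support of $\mu$ with the origin removed is connected, so $r$ is constant on it. Thus $\lambda=0$ or $\lambda=\LD(0)$, which is a contradiction.

\textit{Non-degeneracy.} Let $\sigma_k>0$. The lens depth of $X+te_k$ is $\LD(\cdot-te_k)$. Differentiating the Gaussian likelihood ratio at $t=0$ gives
\[
-\ip{\nabla\LD(x)}{e_k}=2\sigma_k^{-2}\,\E\big[h_x(X)\ip X{e_k}\big].
\]
Differentiating at $x=0$, as in Lemma \ref{smooth}(c), gives $Ve_k=2\sigma_k^{-2}\E[\nabla h_0(X)\ip X{e_k}]$. The left side is not zero, so $\nabla h_0(X)$ is not almost surely constant.
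\QEDB

\end{document}
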